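# Hardness of finding extended formulations, with or without decision diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $m$ linear constraints can be shortened by storing its rows in a non-deterministic zero-suppressed decision diagram (NZDD) and reading an extended formulation off the diagram. Kurokawa et al., who introduced this method, build the diagram heuristically and conjecture that finding a smallest one is NP-hard. We prove that no efficient reformulation method can come close to the best diagram unless P = NP. For every $\varepsilon>0$, given an explicit $0/1$ matrix $A$ with $m$ rows, it is NP-hard to distinguish two cases. In the first, the system $Ax\ge\mathbf 1$ has an NZDD with at most $m^{\varepsilon}$ edges. In the second, all of its linear or second-order cone extended formulations have size greater than $m^{1/8}$. Consequently, extension complexity is NP-hard to approximate within $m^{1/8-\varepsilon}$, and within any fixed polynomial in the dimension. The same holds for $0/1$ polytopes given by their $m$ vertices. We also prove the conjecture in a strong form: the size of a smallest NZDD is NP-hard to approximate within $m^{1/4-\varepsilon}$.

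## 1 Introduction

Optimization problems built from data often have far more constraints than variables, and their constraints share many parts. It is then attractive to compress the constraints once and give the shorter system to a solver. We consider problems of the form

$$\min_{x\in X\subseteq\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}$$

where the $m$ rows of $(A,b)$ are listed explicitly. An *extended formulation* of $Ax\ge b$ is a system with auxiliary variables whose solution set projects onto $\{x: Ax\ge b\}$. It can replace the constraints of (1) for every choice of $f$ and $X$.

Kurokawa et al. [1] gave a general way to produce such formulations. If the rows are the paths of an NZDD with edge set $E$, then $|E|$ inequalities suffice, however large $m$ is. What remains is to find a good diagram. They use heuristics for this step and state their belief that exact minimization is NP-hard.

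Hardness of exact minimization would say little about the goal of their work. A diagram somewhat larger than the optimum would still be useful. Moreover, a solver only needs a small formulation, which need not come from a diagram at all. So we ask:

> If the rows have a very small NZDD, can we efficiently find *some* reasonably small extended formulation?

We show that the answer is no unless P = NP, already for covering constraints $Ax\ge\mathbf 1$ with a constant number of ones in each row. Suppose that an NZDD with $n^{1+\varepsilon}\le m^\varepsilon$ edges exists. No polynomial-time reformulation algorithm can guarantee a formulation of size $m^{1/8}$, even if it may use any number of variables and equations, arbitrary real coefficients, and second-order cone constraints (Theorem 1).

The result also concerns the *extension complexity* of a polyhedron, which is the least number of inequalities in an extended formulation. To our knowledge, it gives the first hardness of approximation for this quantity. Keeping the original system is an $m$-approximation, so the best ratio achievable in polynomial time is $m^{\Theta(1)}$ unless P = NP. Table 1 compares our results with earlier ones.

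**Table 1.** Hardness of finding concise representations.

| | Quantity minimized | Input | NP-hard ratio |
|---|---|---|---|
| Sieling [2] | OBDD size | an OBDD | any constant |
| Chalermsook et al. [3] | biclique cover number | a graph on $N$ vertices | $N^{1-\varepsilon}$ |
| Vavasis [4] | nonnegative rank | a matrix | exact |
| This paper | NZDD size | $m$ sets | $m^{1/4-\varepsilon}$ |
| This paper | extension complexity | $m$ inequalities or $m$ vertices | $m^{1/8-\varepsilon}$ |

## 2 Related work

Lower bounds on extended formulations go back to Yannakakis [5], who related their size to the nonnegative rank of a slack matrix. Strong bounds are now known for many explicit polytopes [6, 7, 8], including the recent linear and semidefinite bounds of Pelleriti and Pokutta [9]. These results show that certain polytopes have no small formulation. Our question is whether a small formulation can be found when one exists.

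Computing nonnegative rank is NP-hard [4, 10]. Hardness for matrices does not directly give hardness for polyhedra. A nonnegative matrix describes a pair of nested polyhedra, and a factorization gives a formulation of *some* polyhedron between them [11]. An extended formulation must describe one prescribed polyhedron, including all the vertices that the input does not list.

Minimization is hard for many representations related to NZDDs. Examples are OBDDs [2], nondeterministic and unambiguous automata [12, 13], biclique covers [3], and communication protocols [14, 15]. The closest work is that of Chalermsook et al. [3], who also apply graph products to the coloring gap of Feige and Kilian [16] and Zuckerman [17]. Our setting makes two further demands. The upper bound must be unambiguous, because an NZDD represents each set only once. The lower bound must hold against all formulations.

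Several parts of our proof adapt known ideas.

- Graphs defined by patterns of equal coordinates were used by Huang and Sudakov [18]. We take the patterns from the unambiguous DNFs of Göös [19] and Balodis et al. [20].
- Lemma 1 combines a projection argument in the style of Raz and McKenzie [21] with a deletion step from Zhu's work on graph products [22].
- Amplification by dispersers, as in Lemma 3, follows [17].
- Section 4.4 uses Tseitin constraints modulo $q$ [23]. Göös, Jain and Watson [8] obtained lower bounds on extension complexity from the fact that a Tseitin system has at least one violation. We use a sum of residues instead, which spreads the violation over a constant fraction of the sites.
- Lemma 7 is a zero-pattern bound for second-order cone formulations, of the kind introduced by Fawzi [24].

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For $A\in\{0,1\}^{m\times n}$, let $P(A)=\{x\in\mathbb R^n:Ax\ge\mathbf 1\}$.

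**Definition 1 (NZDD [25]).** An NZDD $G=(V,E,\Sigma,\Phi)$ is a directed acyclic multigraph with one source (the root), one sink (the leaf), and a label $\Phi(e)\subseteq\Sigma$ on each edge. The labels along each root–leaf path must be pairwise disjoint, and their union is the set *represented* by that path. Distinct paths must represent distinct sets.

An *NZDD for $A$* has $\Sigma=[n+1]$ and represents exactly the sets $\{j:A_{ij}=1\}\cup\{n+1\}$ for $i\in[m]$. The element $n+1$ stands for the right-hand side. Let $\mathrm{nzdd}(A)$ be the least number of edges of such a diagram.

**Definition 2 (Extended formulation).** A *conic formulation* of size $s$ of a convex set $P$ consists of a set

$$Q=\{y\in Y: L_l(y)\succeq0\ \text{ for all } l\in[s]\}$$

and an affine map $\pi$ with $\pi(Q)=P$. Here $Y$ is a finite-dimensional real affine space, and each $L_l$ is an affine map into the symmetric matrices of order 1 or 2. The formulation is *linear* if all orders are 1. The least sizes of linear and conic formulations are denoted by $\mathrm{xc}(P)$ and $\mathrm{xc}_2(P)$.

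A second-order cone constraint of dimension $t$ can be written with at most $t$ such blocks [26]. So conic formulations include all second-order cone programs, measured by their total cone dimension.

Given an NZDD for $A$, the formulation of [1] has a variable $s_v$ for each node. It consists of the equations $s_{\rm root}=s_{\rm leaf}=0$ and $x_{n+1}=-1$, and an inequality $s_u+\sum_{j\in\Phi(e)}x_j\ge s_v$ for each edge $e$ from $u$ to $v$. Such potentials exist exactly when every root–leaf path has nonnegative length. Therefore

$$\mathrm{xc}_2(P(A))\le\mathrm{xc}(P(A))\le\mathrm{nzdd}(A). \tag{2}$$

All other graphs in this paper are undirected and have no loops. For a graph $H$, we write $|H|$ for the number of vertices, $\alpha(H)$ for the independence number, $\chi(H)$ for the chromatic number, and $a\sim b$ for adjacency. A *rectangle* is a Cartesian product of two nonempty vertex sets. Let $\mathrm{par}(H)$ be the least number of rectangles that partition the set of ordered pairs $\{(a,b):a\not\sim b\}$. This set includes all pairs $(a,a)$.

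**Definition 3.** A set $Z\subseteq\{0,1\}^k$ is *$D$-evasive* if $\mathbf 0\notin Z$ and, for every $J\subseteq[k]$ with $|J|<D$, some $z\in Z$ is zero on all of $J$.

Note that this forces $D\le k$. We use three published results.

**Fact 1** (Feige and Kilian [16], Zuckerman [17]). *For every $\gamma>0$, it is NP-hard to distinguish graphs with $\chi(H)\le|H|^\gamma$ from graphs with $\alpha(H)\le|H|^\gamma$.*

A DNF is *unambiguous* if every assignment satisfies at most one of its terms. Its *width* is the largest number of literals in a term.

**Fact 2** (Göös [19]; Balodis et al. [20, Theorem 1]). *For every $C$, there is an unambiguous DNF of some width $d\ge1$ whose set of satisfying assignments is $D$-evasive for an integer $D\ge Cd$.*

These papers show that the $0$-certificate complexity of an unambiguous DNF can be superlinear in its width. To obtain the form above, negate variables so that a falsifying assignment with largest certificate complexity becomes $\mathbf 0$.

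**Fact 3** (Zuckerman's strong dispersers [17]). *For every $\delta>0$ there is an integer $K$ with the following property. Given positive integers $a$ and $\sigma\le a/K$, one can construct in time $2^{O(a)}$ maps $\Gamma_1,\dots,\Gamma_j:\{0,1\}^a\to\{0,1\}^b$, with $a/K\le b\le a$ and $j\le Ka/\sigma$, such that every $X\subseteq\{0,1\}^a$ with $|X|\ge2^{\delta a}$ satisfies $|\Gamma_i(X)|\ge2^{b-\sigma}$ for some $i$.*

All reductions are deterministic. We assume throughout that input graphs are larger than a suitable constant, since smaller instances can be solved directly.

## 4 Hardness for linear constraints with binary coefficients

**Theorem 1.** *For every $\varepsilon\in(0,1/8)$ there is an integer $r$ for which the following problem is NP-hard. The input is a matrix $A\in\{0,1\}^{m\times n}$ with distinct rows, exactly $r$ ones in each row, and $n^2\le m^\varepsilon$. The task is to distinguish two cases.*

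- **Yes:** $\mathrm{nzdd}(A)\le n^{1+\varepsilon}$.
- **No:** $\mathrm{xc}_2(P(A))>m^{1/8}$ *and* $\mathrm{nzdd}(A)>m^{1/4}$.

We first describe the idea. A row of $A$ gives each of $r$ sites a list of vertices of a graph $H$. Entries of different lists are paired, and paired entries must be non-adjacent. If $\mathrm{par}(H)$ is small, an NZDD guesses one rectangle for each pair and then reads the sites independently. Conversely, we show that any small formulation yields a large independent set in a certain product of $H$, and hence in $H$.

Section 4.1 defines this product. Section 4.2 uses it to show that small $\mathrm{par}(H)$ is hard to distinguish from small $\alpha(H)$. Sections 4.3–4.5 construct and analyze the matrix.

### 4.1 A product of graphs

Let $H$ have vertex set $U$. For $a=(a_1,a_2)$ and $b=(b_1,b_2)$ in $U^2$, define

$$\mathrm{cmp}(a,b)=\begin{cases}0&\text{if }a_1=b_1\text{ or }a_2=b_2,\\ 1&\text{if }a_1\sim b_1\text{ and }a_2\sim b_2,\\ *&\text{otherwise.}\end{cases}$$

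The first two cases are disjoint because $H$ has no loops. For $Z\subseteq\{0,1\}^k\setminus\{\mathbf 0\}$, let $H[Z]$ be the graph on $(U^2)^k$ in which $x$ and $y$ are adjacent when $(\mathrm{cmp}(x_i,y_i))_{i\in[k]}\in Z$.

**Lemma 1.** *If $Z\subseteq\{0,1\}^k$ is $D$-evasive, then*

$$\frac{\alpha(H[Z])}{|H[Z]|}\le\left(\frac{2k\,\alpha(H)}{|H|}\right)^{D}.$$

*Proof.* Write $\alpha=\alpha(H)$, and let $I$ be a nonempty independent set of $H[Z]$. An element of $I$ has $k$ blocks of two positions each. For a set $F$ of positions, let $I_F$ be the set of tuples obtained from $I$ by deleting the positions in $F$.

Start with $F=\emptyset$. While $|F|<D$, look for a position $p$ whose block is disjoint from $F$ and which satisfies

$$|I_F|\le2k\alpha\,|I_{F\cup\{p\}}|. \tag{3}$$

Add such a position to $F$ if one exists, and stop otherwise. If we reach $|F|=D$, then $|I|\le(2k\alpha)^D|H|^{2k-D}$, as claimed.

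Suppose that we stop earlier. Fewer than $D$ blocks meet $F$, so some $z\in Z$ is zero on all of them. Let $p_1,\dots,p_t$ be the positions in the blocks $i$ with $z_i=1$. Then $1\le t\le2k$, and (3) fails for each $p_l$.

Call two tuples of $I_F$ *$p$-neighbors* if their entries at $p$ are adjacent and all their other entries are equal. Put $W_0=I_F$, and let $W_l$ consist of the tuples of $W_{l-1}$ that have a $p_l$-neighbor in $W_{l-1}$. Consider tuples of $W_{l-1}\setminus W_l$ that agree outside $p_l$. Their entries at $p_l$ are distinct and form an independent set of $H$. Hence

$$|W_{l-1}\setminus W_l|\le\alpha\,|I_{F\cup\{p_l\}}|<\frac{|I_F|}{2k}.$$

It follows that $W_t\ne\emptyset$. Choose $w_t\in W_t$. For $l=t,\dots,1$, choose a $p_l$-neighbor $w_{l-1}\in W_{l-1}$ of $w_l$. Each position $p_l$ changes exactly once along this sequence. So $w_t$ and $w_0$ are adjacent at $p_1,\dots,p_t$ and equal at all other positions outside $F$.

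Extend $w_t$ and $w_0$ to $x,y\in I$. If $z_i=1$, then $\mathrm{cmp}(x_i,y_i)=1$. If $z_i=0$, then block $i$ has a position outside $F$, since $F$ contains at most one position of each block. At that position $x$ and $y$ agree, so $\mathrm{cmp}(x_i,y_i)=0$. Thus $x$ and $y$ are adjacent in $H[Z]$, a contradiction. ∎

### 4.2 Graphs with concise non-adjacency relations

A good coloring need not make $\mathrm{par}(H)$ small, because it says nothing about pairs of different colors. The next lemma builds a graph in which the colors leave only a few blocks to be inspected.

**Lemma 2.** *Fix an unambiguous DNF of width $d$ on $k$ variables whose set $Z$ of satisfying assignments does not contain $\mathbf 0$. From a graph $H$, one can construct in polynomial time a graph $H'$ on $|H|^{2k}$ vertices such that*

$$\alpha(H')\le\alpha(H[Z])\qquad\text{and}\qquad\mathrm{par}(H')\le\chi(H)^{4k}\,|H|^{4d}.$$

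*Proof.* The vertex set is $(U^2)^k$. A term *accepts* $(x,y)$ if, for each of its variables $i$, the value $\mathrm{cmp}(x_i,y_i)$ is the bit that the term demands. Join $x$ and $y$ if some term accepts $(x,y)$. This relation is symmetric, and it has no loops because $\mathbf 0\notin Z$. It contains every edge of $H[Z]$, which gives the first inequality.

Fix an optimal coloring of $H$. Partition all pairs $(x,y)$ into at most $\chi(H)^{4k}$ rectangles according to the colors of all entries of $x$ and $y$. Consider one rectangle. Put $\hat z_i=1$ if the colors of $x_i$ and $y_i$ differ at both positions, and $\hat z_i=0$ otherwise. The vector $\hat z$ is constant on the rectangle, and $\hat z_i=\mathrm{cmp}(x_i,y_i)$ whenever the latter is not $*$.

Thus any term that accepts a pair in the rectangle is satisfied by $\hat z$. There is at most one such term. If there is none, the rectangle contains no adjacent pair. Otherwise, split the rectangle according to the values of $x_i$ and $y_i$ for the variables $i$ of that term. This gives at most $|H|^{4d}$ rectangles, and adjacency in $H'$ is constant on each. Keeping the non-adjacent rectangles proves the second inequality. ∎

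**Lemma 3.** *For every $\delta>0$, it is NP-hard to distinguish graphs with $\mathrm{par}(H)\le|H|^\delta$ from graphs with $\alpha(H)\le|H|^\delta$.*

*Proof.* Take $K$ from Fact 3. By Fact 2, fix an unambiguous DNF of width $d$ on $k_0$ variables whose satisfying set is $D_0$-evasive, with $D_0\ge10Kd/\delta$. Let $H_0$ be an instance of Fact 1 with $\gamma=1/(8k_0)$, and let $h=|H_0|$. Apply Lemma 2 to obtain $H'$. By Lemmas 1 and 2, for large $h$,

$$\chi(H_0)\le h^\gamma\ \Rightarrow\ \mathrm{par}(H')\le h^{5d},\qquad\quad \alpha(H_0)\le h^\gamma\ \Rightarrow\ \frac{\alpha(H')}{|H'|}\le h^{-3D_0/4}.$$

Apply Fact 3 with $a=\lceil2k_0K\log h\rceil$ and $\sigma=\lceil(D_0/2)\log h\rceil$. The condition $\sigma\le a/K$ holds because $D_0\le k_0$. Since $2^b\ge h^{2k_0}=|H'|$, reduction modulo $|H'|$ gives a map $\psi$ from $\{0,1\}^b$ to the vertices of $H'$ whose fibers have size at most $2^{b+1}/|H'|$.

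Define $H$ on $\{0,1\}^a$ by joining $u$ and $v$ if $\psi(\Gamma_i(u))\sim\psi(\Gamma_i(v))$ for some $i\in[j]$. This graph has no loops and is constructed in time polynomial in $h$.

Suppose that $\chi(H_0)\le h^\gamma$. Non-adjacency in $H$ is the intersection of $j$ relations, each a disjoint union of at most $h^{5d}$ rectangles. A nonempty intersection of rectangles is a rectangle, and $j\le2Ka/(D_0\log h)$. Hence

$$\mathrm{par}(H)\le h^{5dj}\le2^{10Kda/D_0}\le|H|^\delta.$$

Suppose that $\alpha(H_0)\le h^\gamma$, and let $X$ be independent in $H$. Every set $\psi(\Gamma_i(X))$ is independent in $H'$. If $|X|\ge|H|^\delta$, then one of these sets has density at least $2^{-\sigma-1}\ge h^{-D_0/2}/4$. For large $h$ this exceeds $h^{-3D_0/4}$, which is impossible. ∎

### 4.3 The constraints and their NZDD

Fix an integer $q\ge2$ and put $r=2q-1$. We call the elements of $[r]$ *sites*. Each pair of sites is joined by $q^2$ *cells*:

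$$\mathcal C=\{(u,v,i):1\le u<v\le r,\ i\in[q^2]\},\qquad k:=|\mathcal C|=q^2(q-1)r.$$

Let $\mathcal C_u$ be the set of the $2k/r$ cells incident with site $u$.

Let $H$ be a graph with vertex set $U$, and let $N=|H|$. A *state* of site $u$ is a map $\xi_u:\mathcal C_u\to U^2$. A tuple of states $(\xi_1,\dots,\xi_r)$ is *admissible* if

$$\xi_u(c)_p\not\sim\xi_v(c)_p\qquad\text{for all }c=(u,v,i)\in\mathcal C\text{ and }p\in\{1,2\}. \tag{4}$$

The system $A_Hx\ge\mathbf 1$ has one variable $x_{u,\xi_u}$ for each site and each of its states. Its constraints are

$$\sum_{u=1}^r x_{u,\xi_u}\ge1\qquad\text{for every admissible }(\xi_1,\dots,\xi_r). \tag{5}$$

For each $\eta\in(U^2)^{\mathcal C}$, the restrictions of $\eta$ to the sets $\mathcal C_u$ form an admissible tuple. We call its row $a^\eta$ a *diagonal row*. The dimensions of $A_H$ therefore satisfy

$$n=rN^{4k/r},\qquad N^{2k}\le m\le N^{4k}. \tag{6}$$

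For fixed $q$, the matrix can be written down in polynomial time.

**Lemma 4.** $\mathrm{nzdd}(A_H)\le n\cdot\mathrm{par}(H)^{2k}$.

*Proof.* Fix an optimal partition of the non-adjacent pairs. For each of the $2k$ conditions in (4), choose one rectangle of the partition and require the pair $(\xi_u(c)_p,\xi_v(c)_p)$ to lie in it. The tuples that meet these requirements form a product $\Xi_1\times\dots\times\Xi_r$ of nonempty sets of states. The $\mathrm{par}(H)^{2k}$ products obtained in this way partition the admissible tuples.

For each product, create a chain of nodes $\mathrm{root}=v_0,v_1,\dots,v_r=\mathrm{leaf}$ with new internal nodes. For each $\xi_u\in\Xi_u$, add an edge from $v_{u-1}$ to $v_u$ labeled with the index of $x_{u,\xi_u}$. Add $n+1$ to the labels of the edges leaving the root. The paths correspond bijectively to the admissible tuples, so this is an NZDD for $A_H$. Each chain has at most $n$ edges. ∎

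### 4.4 A lower bound for all formulations

We now construct points of $P(A_H)$ whose tight diagonal rows contain the adjacency pattern of a product $H[Z]$. Regard $z\in\{0,1\}^{\mathcal C}$ as a flow that sends $z_c$ units from $u$ to $v$ through the cell $c=(u,v,i)$. Define the *residue* of site $u$ by

$$\rho_u(z)=\Big(1+\sum_{v>u,\ i}z_{(u,v,i)}-\sum_{v<u,\ i}z_{(v,u,i)}\Big)\bmod q\ \in\{0,\dots,q-1\}.$$

It depends only on the cells in $\mathcal C_u$. The flow terms cancel in the sum over all sites, so $\sum_u\rho_u(z)\equiv r\equiv q-1\pmod q$. Residues are nonnegative, and therefore

$$\sum_{u=1}^r\rho_u(z)\ge q-1\qquad\text{for all }z\in\{0,1\}^{\mathcal C}. \tag{7}$$

From now on, $Z$ denotes the set of vectors that attain equality in (7).

**Lemma 5.** *The set $Z$ is $D$-evasive for $D=k/2+qr$.*

*Proof.* At $z=\mathbf 0$ the sum is $r>q-1$, so $\mathbf 0\notin Z$. Let $J\subseteq\mathcal C$ with $|J|<D$. Call a pair of sites *open* if at least $q-1$ of its cells lie outside $J$, and *closed* otherwise. A closed pair has at least $q^2-q+2$ cells in $J$.

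Suppose that every component of the graph of open pairs has at most $q-1$ sites. Then each site lies in at least $r-(q-1)=q$ closed pairs. This gives

$$|J|\ge\frac{rq}{2}\,(q^2-q+2)=\frac k2+qr,$$

a contradiction. Hence there is a tree of open pairs on exactly $q$ sites.

Start from $z=\mathbf 0$ and take a leaf $u$ of the tree. Consider the cells outside $J$ that join $u$ to its neighbor. By setting between $0$ and $q-1$ of them to $1$, we can make $\rho_u(z)=0$. Remove $u$ from the tree, and repeat until one site remains. Later steps do not change the residues of removed sites.

All flow stays among the $q$ sites of the tree, so their residues sum to $0$ modulo $q$. Thus the last site also has residue $0$. Each of the $q-1$ sites outside the tree has residue $1$. So $z\in Z$, and $z$ is zero on $J$. ∎

**Lemma 6.** *For each $\eta\in(U^2)^{\mathcal C}$ there is a point $x^\eta\in P(A_H)\cap[0,1]^n$ such that*

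1. $\langle a^\eta,x^\eta\rangle>2$, *and*
2. $\langle a^\zeta,x^\eta\rangle=1$ *whenever $\zeta$ and $\eta$ are adjacent in $H[Z]$.*

*Proof.* Given a state $\xi_u$, compute $z_c=\mathrm{cmp}(\xi_u(c),\eta(c))$ for $c\in\mathcal C_u$, and set

$$x^\eta_{u,\xi_u}=\begin{cases}1&\text{if }z_c=*\text{ for some }c\in\mathcal C_u,\\ \rho_u(z)/(q-1)&\text{otherwise.}\end{cases}$$

All coordinates lie in $[0,1]$. We check (5) for an admissible tuple. If some comparison at some site equals $*$, that site alone contributes $1$.

Otherwise, we claim that the two sites of each cell $c$ compute the same bit. Suppose that site $u$ computes $0$ and site $v$ computes $1$. Then $\xi_u(c)_p=\eta(c)_p$ for some $p$, while $\xi_v(c)_p\sim\eta(c)_p$. This contradicts (4). So the bits form one vector $z\in\{0,1\}^{\mathcal C}$, and (5) follows from (7).

For the row $a^\eta$ this vector is $\mathbf 0$, and the left-hand side of (5) is $r/(q-1)>2$. For a row $a^\zeta$ with $\zeta$ adjacent to $\eta$, the vector lies in $Z$, and the left-hand side is $1$. ∎

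The next lemma turns such a pattern into a lower bound.

**Lemma 7.** *Let $B$ be a graph and $P$ a convex set. Suppose that each vertex $i$ of $B$ has a point $x^i\in P$ and an affine function $f_i$ that is nonnegative on $P$. Suppose also that $f_i(x^i)>0$ for all $i$, and that $f_i(x^j)=0$ whenever $i\sim j$. Then*

$$4\,\mathrm{xc}_2(P)+1\ge|B|/\alpha(B).$$

*Proof.* Take a conic formulation $(Q,\pi)$ of size $s$. By padding with zeros, assume that all blocks have order 2. Choose $y^i\in Q$ with $\pi(y^i)=x^i$. We use two properties of positive semidefinite matrices. The image of a sum contains the image of each summand. Also, if $\operatorname{im}M\subseteq\operatorname{im}M'$, then $M'-\theta M\succeq0$ for all small $\theta>0$.

Let $i$ be a non-isolated vertex, and let $\bar y^i\in Q$ be the average of $y^j$ over its neighbors $j$. Then $f_i(\pi(\bar y^i))=0$. If $\operatorname{im}L_l(y^i)\subseteq\operatorname{im}L_l(\bar y^i)$ held for every $l$, then $(1+\theta)\bar y^i-\theta y^i$ would lie in $Q$ for small $\theta>0$. But $f_i\circ\pi$ is negative at this point. So the inclusion fails for some $l=l(i)$. We can therefore choose two *distinct* lines through the origin of $\mathbb R^2$ with

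$$\ell_i\subseteq\operatorname{im}L_{l(i)}(y^i),\qquad \ell_i'\supseteq\operatorname{im}L_{l(i)}(\bar y^i).$$

If $i\sim j$ and $l(i)=l(j)=l$, then

$$\ell_j\subseteq\operatorname{im}L_l(y^j)\subseteq\operatorname{im}L_l(\bar y^i)\subseteq\ell'_i,$$

and so $\ell_j=\ell_i'$.

Color the finitely many chosen lines red or blue, independently and uniformly at random. Fix $l$. The vertices $i$ with $l(i)=l$, $\ell_i$ red and $\ell_i'$ blue form an independent set. Each vertex with $l(i)=l$ belongs to this set with probability $1/4$. So at most $4\alpha(B)$ vertices have $l(i)=l$. There are at most $\alpha(B)$ isolated vertices, and hence $|B|\le(4s+1)\alpha(B)$. ∎

### 4.5 A lower bound for NZDDs

For diagrams, a direct argument gives a larger exponent. Let $\|G\|=\sum_{e\in E}|\Phi(e)|$ be the total number of labels.

**Lemma 8.** *Every NZDD $G$ for $A_H$ satisfies*

$$(r+1)|E|\ge\|G\|\ge\big(N/\alpha(H)\big)^{k+k/r}.$$

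*Proof.* Every edge lies on a root–leaf path, so its label has at most $r+1$ elements. This gives the first inequality. Subdivide the edges so that each carries at most one label. There are then $\|G\|$ labeled edges.

For $\eta\in(U^2)^{\mathcal C}$, follow the path of $a^\eta$. Let $v(\eta)$ be the head of the edge that carries the $q$-th label other than $n+1$. At most $\|G\|$ nodes occur as $v(\eta)$.

Suppose that $v(\eta)=v(\zeta)$. The prefix of the first path, followed by the suffix of the second, must represent a row. The prefix contains $q$ variables, the suffix contains $r-q$, and a row contains one variable of every site. So both prefixes cover the same set $T$ of $q$ sites. Moreover, (4) gives $\eta(c)_p\not\sim\zeta(c)_p$ for every cell $c$ between $T$ and its complement and for both $p$.

There are $w=2q^2\cdot q(q-1)=k+k/r$ such positions $(c,p)$. As $\eta$ ranges over the maps with a given $v(\eta)$, the entries at each of these positions stay within an independent set of $H$. So each node accounts for at most $\alpha(H)^wN^{2k-w}$ of the $N^{2k}$ maps $\eta$. ∎

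*Proof of Theorem 1.* Put $q=\lceil3/\varepsilon\rceil$, which fixes $r\ge5/\varepsilon$ and $k$. Take an instance $H$ of Lemma 3 with $\delta=1/k$, and output $A=A_H$. Its rows are distinct and have $r$ ones each. Let $N=|H|$ be large. By (6), $n^2\le r^2m^{4/r}\le m^\varepsilon$.

Suppose that $\mathrm{par}(H)\le N^{1/k}$. Lemma 4 gives $\mathrm{nzdd}(A)\le nN^2$. This is at most $n^{1+\varepsilon}$ because $n\ge N^{4q^2(q-1)}$.

Suppose that $\alpha(H)\le N^{1/k}$. Lemmas 1 and 5, together with $k/2+6\le D\le k$ and (6), give

$$\frac{|H[Z]|}{\alpha(H[Z])}\ge\left(\frac{N^{1-1/k}}{2k}\right)^{D}\ge\frac{N^{D-1}}{(2k)^D}\ge N^{k/2+1}\ge N\,m^{1/8}. \tag{8}$$

Apply Lemma 7 to $B=H[Z]$, with the points $x^\eta$ of Lemma 6 and the functions $f_\eta(x)=\langle a^\eta,x\rangle-1$. By (8), $\mathrm{xc}_2(P(A))>m^{1/8}$.

Finally, $k/r\ge4$ implies $(1-1/k)(k+k/r)\ge k+2$. By Lemma 8, every NZDD $G$ for $A$ satisfies

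$$(r+1)|E|\ge\|G\|\ge N^{k+2}\ge N^2m^{1/4}. \tag{9}$$

Hence $\mathrm{nzdd}(A)>m^{1/4}$. ∎

The following corollary answers the question of Section 1.

**Corollary 1.** *Fix $C\ge1$ and $\varepsilon\in(0,1/8)$. Unless P = NP, no polynomial-time algorithm maps every $A\in\{0,1\}^{m\times n}$ to a linear or conic formulation of $P(A)$ of size at most $\mathrm{nzdd}(A)^C\,m^{1/8-\varepsilon}$. Moreover, $\mathrm{xc}(P(A))$ and $\mathrm{xc}_2(P(A))$ are NP-hard to approximate within $m^{1/8-\varepsilon}$, and within $n^C$.*

*Proof.* Apply Theorem 1 with $\varepsilon'=\varepsilon/(C+1)$. The output of such an algorithm would have size at most $m^{1/8}$ on Yes instances. On No instances, every formulation is larger. By (2), both complexities are at most $m^{\varepsilon'}$ on Yes instances, so their gap exceeds $m^{1/8-\varepsilon'}$. This is at least $m^{1/8-\varepsilon}$, and also at least $m^{C\varepsilon'}\ge n^C$. ∎

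## 5 Extensions to polytopes and approximate formulations

The hardness persists for bounded polyhedra, for polytopes given by their vertices, and for linear formulations that may violate the constraints slightly.

**Theorem 2.** *The instances constructed for Theorem 1 have the following properties.*

1. *Let $P$ be either $P(A)\cap[0,1]^n$ or the convex hull of the rows of $A$. Then $\mathrm{xc}(P)\le3n^{1+\varepsilon}$ in the Yes case, and $\mathrm{xc}_2(P)>m^{1/8}$ in the No case.*
2. *Let $\tau=m^{-1/8}/2$. In the No case, $\mathrm{xc}(R)>m^{1/8}$ for every polyhedron $R$ with*
$$P(A)\cap[0,1]^n\subseteq R\subseteq\{x:Ax\ge(1-\tau)\mathbf 1\}.$$

*Proof.* (1) The box adds $2n$ inequalities in the Yes case. It contains all points $x^\eta$, so the lower bound is unchanged.

The convex hull of the rows is a linear image of the polytope of unit root–leaf flows in any NZDD for $A$. That polytope is described by equations and $|E|$ inequalities. For the lower bound, apply Lemma 7 with the points $a^\eta$ and the functions $a\mapsto\langle a,x^\eta\rangle-1$, and then use (8).

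(2) Take a linear formulation of $R$ of size $s$, and choose a preimage $y^\eta$ of each $x^\eta$. The affine function $y\mapsto\langle a^\zeta,\pi(y)\rangle-1+\tau$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of $L_0:=1$ and $L_1,\dots,L_s$. Thus

$$\langle a^\zeta,x^\eta\rangle-1+\tau=\sum_{l=0}^s\lambda_{\zeta l}\,\mu_{\eta l},\qquad\lambda_{\zeta l}\ge0,\quad\mu_{\eta l}=L_l(y^\eta)\ge0.$$

By Lemma 6(1), each $\eta$ has an index $l(\eta)$ with $\lambda_{\eta l(\eta)}\mu_{\eta l(\eta)}>1/(s+1)$. If these indices properly color $H[Z]$, then $s+1\ge Nm^{1/8}$ by (8). Otherwise, two adjacent vertices $\zeta,\eta$ have the same index $l$, and Lemma 6(2) gives

$$\tau^2\ge(\lambda_{\zeta l}\mu_{\eta l})(\lambda_{\eta l}\mu_{\zeta l})>\frac1{(s+1)^2}.$$

In both cases $s+1>2m^{1/8}$, and so $s>m^{1/8}$. ∎

In particular, the extension complexity of a $0/1$ polytope given by its $m$ vertices is NP-hard to approximate within $m^{1/8-\varepsilon}$.

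## 6 Hardness of constructing NZDDs

Three measures of an NZDD are relevant in [1]. The number $|E|$ counts the resulting constraints, $|V|+|E|$ also counts the new variables, and $\|G\|$ counts the labels. The conjectured hardness holds for each of them.

**Corollary 2.** *For every $\varepsilon\in(0,1/4)$ and each of the measures $|E|$, $|V|+|E|$ and $\|G\|$, it is NP-hard to approximate the size of a smallest NZDD for an explicit family of $m$ sets within $m^{1/4-\varepsilon}$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$. In the Yes case, the diagram of Lemma 4 has $|V|\le|E|+1$ and $\|G\|\le2|E|$, so all three measures are $O(m^{\varepsilon/2})$. In the No case, all three exceed $m^{1/4}$ by (9). ∎

The proof of Lemma 8 does not use the requirement that distinct paths represent distinct sets. So the corollary also holds if a set may be represented more than once, which would be harmless for the formulation of [1].

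## 7 Conclusion

We showed that a system of $m$ binary constraints can have a nearly linear-size NZDD while finding any linear or second-order cone formulation of size $m^{1/8}$ remains NP-hard. This gives polynomial-factor hardness for extension complexity and for NZDD minimization. Unless P = NP, a method that is guaranteed to compete with the best diagram must be given more than the list of rows, or must restrict its inputs.

We have not determined the optimal exponents. The bounds $1/8$ and $1/4$ leave a gap to the trivial exponent $1$. Our argument also does not cover semidefinite formulations with blocks of unbounded order.
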